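\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill\qed\par\medskip}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\A}{\mathcal A}
\allowdisplaybreaks[1]

\title{\bf The Tsallis-to-KL Limit in Optimal Transport: Sharp Error Estimates for Unbounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error made when Tsallis-regularized optimal transport of order $q>1$ is replaced by its Kullback--Leibler (KL) limit. For bounded continuous costs $c$, Suguro and Yachimura obtained $O(q-1)$ estimates with constants exponential in $\|c\|_\infty/\varepsilon$, where $\varepsilon$ is the regularization parameter. We show that, for every nonnegative measurable cost that is square integrable under the product of the marginals, the error is at most $(q-1)\|c\|_2^2/\varepsilon$. This holds for the transport value and for the information projection value, and the constant $1$ is optimal for both. We also identify the first-order terms. For costs that are only integrable, we prove $\Gamma$-convergence and obtain rates for the values and for the optimal couplings. The rates for the transport value and the couplings are attained, up to universal constants, under every integrable tail bound on the cost. The critical moments of the cost are the first for convergence, the second for the rate $q-1$ of the values, and the fourth for the rate $(q-1)^2$ of the couplings in relative entropy.
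\end{abstract}

\section{Introduction}\label{intro}

Adding an entropy to the optimal transport problem makes it strictly convex and accessible to fast algorithms \cite{Cuturi}. The Kullback--Leibler (KL) divergence leads to the Schr\"odinger problem \cite{Leonard,Nutz}. The Tsallis divergences \cite{Tsallis} form a one-parameter deformation of it, which allows sparse optimal couplings. This paper asks how far the deformation can move the solution.

Let $(X_1,\mu_1)$ and $(X_2,\mu_2)$ be Polish probability spaces, let $\Pi(\mu_1,\mu_2)$ be the set of their couplings, and put $m=\mu_1\otimes\mu_2$. Throughout, $c:X_1\times X_2\to[0,\infty)$ is a Borel function and $\ep>0$. We write $\|\cdot\|_p$ for the norm of $L^p(m)$. For a probability measure $\pi$ with density $\rho$ with respect to a finite measure $\nu$, and for $q>1$, let
\[
\KL(\pi,\nu)=\int\rho\log\rho\,d\nu,\qquad
D_q(\pi,\nu)=\int\frac{\rho^q-\rho}{q-1}\,d\nu .
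\]
Both are $+\infty$ if $\pi\not\ll\nu$. The KL- and Tsallis-regularized transport values are
\begin{align}
\OT_\ep&=\inf_{\pi\in\Pi(\mu_1,\mu_2)}\Big\{\int c\,d\pi+\ep\,\KL(\pi,m)\Big\},\label{KLOT}\\
\OT_{q,\ep}&=\inf_{\pi\in\Pi(\mu_1,\mu_2)}\Big\{\int c\,d\pi+\ep D_q(\pi,m)\Big\}.\label{TOT}
\end{align}
For $c\in L^1(m)$ these problems have unique minimizers, denoted by $\pi_\ep^*$ and $\pi_{q,\ep}^*$.

The functional in \eqref{KLOT} equals $\ep\,\KL(\pi,e^{-c/\ep}m)$, so $\OT_\ep$ is also the value of an information projection. Its Tsallis counterpart is
\begin{equation}\label{TIP}
\IP_{q,\ep}=\inf_{\pi\in\Pi(\mu_1,\mu_2)}\ep D_q(\pi,K_{q,\ep}),\qquad
K_{q,\ep}=\Big(1+(q-1)\frac c\ep\Big)^{-\frac1{q-1}}m .
\end{equation}
This problem differs from \eqref{TOT}. Indeed, as computed in \cite{SY}, for $\pi=\rho m$,
\begin{equation}\label{identity}
\ep D_q(\pi,K_{q,\ep})=\int c\rho^q\,dm+\ep D_q(\pi,m).
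\end{equation}

The work closest to ours is that of Suguro and Yachimura \cite{SY}, who treat bounded continuous costs and $1<q\le2$. They prove that \eqref{TOT} $\Gamma$-converges to \eqref{KLOT} as $q\downarrow1$ and that $\pi^*_{q,\ep}\to\pi^*_\ep$ narrowly, without a rate. With $L=\|c\|_\infty/\ep$, their Theorems 1.4 and 1.5 state that
\begin{equation}\label{SYbound}
\begin{gathered}
0\le\OT_{q,\ep}-\OT_\ep\le\ep H_\ep(q-1),\qquad
|\IP_{q,\ep}-\OT_\ep|\le\ep(H_\ep+Le^{5L})(q-1),\\
\text{where }H_\ep=\max\{25L^2/2,\ 5L(e^{5L}-1)\}.
\end{gathered}
\end{equation}

For duality and algorithms with Tsallis and more general regularizers, see \cite{DG,Muzellec,TG}. The limit $\ep\downarrow0$ at fixed $q$ is studied in \cite{SY23,CGN}. Lemma 2.5 of \cite{CGN} shows that the resulting asymptotic formulas are consistent as $q\downarrow1$, but it does not compare the two values at fixed $\ep$. Bresch and Stein \cite{BS} prove qualitative convergence to \eqref{KLOT} for R\'enyi divergences whose order increases to $1$. Eckstein and Nutz \cite{EN} obtain stability estimates without exponential constants when the marginals are perturbed and the divergence is fixed.

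Our purpose is to replace \eqref{SYbound} by optimal estimates and to find the conditions on the cost under which they hold. We begin with the qualitative statement.

\begin{dfn}
Extend the functionals minimized in \eqref{KLOT}--\eqref{TIP} by $+\infty$ to all Borel probability measures on $X_1\times X_2$. A sequence $F_k$ of such functionals \emph{$\Gamma$-converges} to $F$ if $F(\pi)\le\liminf_kF_k(\pi_k)$ whenever $\pi_k\to\pi$ narrowly, and if every $\pi$ is the narrow limit of some sequence $\pi_k$ with $\limsup_kF_k(\pi_k)\le F(\pi)$.
\end{dfn}

\begin{thm}\label{thm:gamma}
Let $c\in L^1(m)$ and let $q_k\in(1,2]$ tend to $1$. Then the functionals in \eqref{TOT} and those in \eqref{TIP}, with $q=q_k$, $\Gamma$-converge to the functional in \eqref{KLOT}. In both cases the values converge to $\OT_\ep$, and the unique minimizers converge to $\pi_\ep^*$ in total variation.
\end{thm}

The next theorem is our main result.

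\begin{thm}\label{thm:main}
Let $c\in L^2(m)$. For all $q>1$ and $\ep>0$,
\begin{align}
0&\le\OT_{q,\ep}-\OT_\ep\le\frac{q-1}{q\,\ep}\|c\|_2^2,\label{main1}\\
-\frac{q-1}{2\ep}\|c\|_2^2&\le\IP_{q,\ep}-\OT_\ep\le\frac{q-1}{\ep}\|c\|_2^2.\label{main2}
\end{align}
Moreover, with $\ell=\log(d\pi_\ep^*/dm)$,
\begin{equation}\label{limits}
\begin{aligned}
\lim_{q\downarrow1}\frac{\OT_{q,\ep}-\OT_\ep}{q-1}&=\frac\ep2\int\ell^2\,d\pi_\ep^*,\\
\lim_{q\downarrow1}\frac{\IP_{q,\ep}-\OT_\ep}{q-1}&=\int\Big(\frac\ep2\ell^2+c\,\ell\Big)d\pi_\ep^*.
\end{aligned}
\end{equation}
Each of the three nonzero bounds in \eqref{main1}--\eqref{main2} is optimal: if it is multiplied by a constant less than $1$, it fails on some finite spaces for all $q$ close to $1$.
\end{thm}

In particular, $H_\ep$ in \eqref{SYbound} can be replaced by $L^2$. The best constant in the first estimate of \eqref{SYbound} that depends only on $L$ is asymptotic to $L^2/2$ as $L\to\infty$; see Remark~\ref{rem:bounded}. For the quadratic cost on $\mathbb R^d$, Theorem~\ref{thm:main} applies to all marginals with finite fourth moments.

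The following two theorems need only an integrable cost. One concerns the values and the other the couplings. We have not optimized their numerical constants.

\begin{thm}\label{thm:L1}
Let $c\in L^1(m)$. For all $q>1$ and $\ep>0$,
\[
\max\big\{|\OT_{q,\ep}-\OT_\ep|,\ |\IP_{q,\ep}-\OT_\ep|\big\}
\le524\int\min\Big\{c,\frac{(q-1)c^2}{\ep}\Big\}\,dm .
\]
\end{thm}

For $0<a\le1$ and $z\ge0$, set
\[
\kappa_a(z)=\min\{a(z+z^2),z\},\qquad \omega_a(z)=\min\{\kappa_a(z),\kappa_a(z)^2\}.
\]

\begin{thm}\label{thm:plan}
Let $c\in L^1(m)$. For all $1<q\le2$ and $\ep>0$,
\[
\KL(\pi_{q,\ep}^*,\pi_\ep^*)\le238\int\omega_{q-1}(c/\ep)\,dm .
\]
In particular, if $c\in L^4(m)$, then
\[
\Big\|\frac{d\pi^*_{q,\ep}}{dm}-\frac{d\pi^*_\ep}{dm}\Big\|_1\le22\,(q-1)\Big(\frac{\|c\|_2}{\ep}+\frac{\|c\|_4^2}{\ep^2}\Big).
\]
\end{thm}

For fixed $\ep$ and $c\in L^p(m)$ with $1<p\le2$, the errors of the values and the relative entropy are thus $O((q-1)^{p-1})$. For $2\le p\le4$, the relative entropy is $O((q-1)^{p/2})$.

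Our last theorem shows that the dependence on the cost is the right one. Given a probability measure $\lambda$ on $[0,\infty)$, we call the data $(X_i,\mu_i,c)$ \emph{$\lambda$-dominated} if $m(c>t)\le\lambda((t,\infty))$ for all $t\ge0$. For such data, the integrals in Theorems~\ref{thm:L1} and~\ref{thm:plan} are at most the corresponding integrals against $\lambda$.

\begin{thm}\label{thm:sharp}
There is a universal constant $k_0>0$ such that the following holds for all $\lambda$ and $\ep>0$.
\begin{enumerate}
\item[(i)] If $\int z\,d\lambda<\infty$ and $1<q\le2$, there are $\lambda$-dominated data with
\begin{align*}
\OT_{q,\ep}-\OT_\ep&\ge k_0\int\min\Big\{z,\frac{(q-1)z^2}\ep\Big\}\,d\lambda(z),\\
\KL(\pi_{q,\ep}^*,\pi_\ep^*)&\ge k_0\int\omega_{q-1}(z/\ep)\,d\lambda(z).
\end{align*}
\item[(ii)] If $\int z\,d\lambda<\infty$, there are $\lambda$-dominated data, independent of $q$, with the following behavior as $q\downarrow1$. If $\int z^2d\lambda=\infty$, both quotients in \eqref{limits} tend to $+\infty$. If $\int z^4d\lambda=\infty$, then $(q-1)^{-2}\KL(\pi_{q,\ep}^*,\pi_\ep^*)\to+\infty$.
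\item[(iii)] If $\int z\,d\lambda=\infty$ and $\int\log^2(e+z)\,d\lambda<\infty$, there are $\lambda$-dominated data with $\OT_\ep<\infty$ and $\OT_{q,\ep}=\infty$ for every $q>1$.
\end{enumerate}
\end{thm}

The exponential constants in \eqref{SYbound} come from uniform bounds on the optimal densities, obtained from Schr\"odinger potentials. We use no potentials. We differentiate the value in $q$ and bound the derivative by a second moment of the $q$-logarithm of the optimal density. That moment is controlled by exchanging the endpoints of two independent samples from the optimal coupling. The exchange inequality itself is a two-point case of a known monotonicity principle; see Backhoff-Veraguas, Beiglb\"ock and Conforti \cite{BBC}, and the cyclical invariance of Bernton, Ghosal and Nutz \cite{BGN} in the KL case. The new ingredient is the sharp moment estimate drawn from it in Proposition~\ref{prop:moment}.

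Section~\ref{pre} contains the elementary inequalities and the estimates for optimal densities. Section~\ref{sec:gamma} proves Theorem~\ref{thm:gamma}, and Section~\ref{sec:error} proves the estimates and limits in Theorems~\ref{thm:main}--\ref{thm:plan}. Section~\ref{sec:sharp} shows that the constants in Theorem~\ref{thm:main} are optimal and proves Theorem~\ref{thm:sharp}.

\section{Preliminaries}\label{pre}

Replacing $(c,\ep)$ by $(c/\ep,1)$ divides the three values by $\ep$ and leaves the minimizers unchanged. From now on we therefore take
\[
\ep=1,\qquad a=q-1 .
\]
We write $u_\pm=\max\{\pm u,0\}$ and $u\wedge v=\min\{u,v\}$. For a function $h$ on $X_1\times X_2$, we put $\bar h_1(x)=\int h(x,y)\,d\mu_2(y)$ and $\bar h_2(y)=\int h(x,y)\,d\mu_1(x)$.

\subsection{Inequalities for the $q$-logarithm}

Let $s_a(r)=(r^a-1)/a$, which is the deformed logarithm $\log_{2-q}r$, and let $s_0=\log$. Expressions such as $r\log r$ and $r\log^2r$ are $0$ at $r=0$. By convexity,
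\begin{equation}\label{s1}
\log r\le s_a(r),\qquad r-1\le rs_a(r),\qquad\text{and}\qquad s_a(r)\le r-1\ \text{ if }a\le1 .
\end{equation}
Let $a,r>0$ and $s=s_a(r)$. Since $a(s-\log r)=as-\log(1+as)=\int_0^{as}\frac{u}{1+u}\,du$, we have
\begin{equation}\label{s2}
\begin{gathered}
s-\log r\le\tfrac12as^2\quad(r\ge1),\qquad s-\log r\ge\tfrac12as^2\quad(r\le1),\\
s-\log r\ge\tfrac14\min\{as^2,|s|\}\quad(r>0).
\end{gathered}
\end{equation}
Furthermore,
\[
\partial_as_a(r)=\int_0^1\tau r^{a\tau}\log^2r\,d\tau=\frac{(1+as)\log(1+as)-as}{a^2}.
\]
The function $(1+u)\log(1+u)-u$ is at most $u^2/2$ for $u\ge0$ and at most $u^2$ for $u>-1$. Hence
\begin{equation}\label{s3}
0\le\partial_as_a(r)\le\tfrac12s_+^2+s_-^2 .
\end{equation}

\subsection{A common formulation of the two problems}

Let $\A\subset L^1(m)$ be the closed convex set of densities of couplings. Fix $\theta\in\{0,1\}$, which we omit from the notation. For $a\ge0$, define
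\[
f_a(z,r)=zr^{1+\theta a}+rs_a(r),\qquad
J_a^c(\rho)=\int f_a(c,\rho)\,dm,\qquad W_a(c)=\inf_{\rho\in\A}J_a^c(\rho).
\]
Then $W_0(c)=\OT_1$. For $a>0$, we have $W_a(c)=\OT_{q,1}$ if $\theta=0$, and $W_a(c)=\IP_{q,1}$ if $\theta=1$, by \eqref{identity}.

For all $a,z,r\ge0$,
\begin{equation}\label{flower}
f_a(z,r)-f_0(z,r)\ge-\theta\min\{z,\ az,\ az^2/2\}.
\end{equation}
Indeed, with $s=s_a(r)$, the difference equals $r(s-\log r)+\theta azrs$. It can be negative only if $\theta=1$, $a>0$ and $0<r<1$. In that case $ars=r^q-r\ge-1$ and $rs\ge r-1\ge-1$, which gives the first two bounds. By \eqref{s2}, the difference is also at least $ar(s^2/2+zs)\ge-az^2/2$.

Next, $W_a(c)\le J_a^c(1)=\|c\|_1$ and $f_0(z,r)-r+1\ge1-e^{-z}$. Thus, for $c\in L^1(m)$ and every $a\ge0$,
\begin{equation}\label{crude}
W_a(c)-W_0(c)\le\int(c-1+e^{-c})\,dm\le\int\min\{c,c^2/2\}\,dm .
\end{equation}

\begin{prop}\label{prop:exist}
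Let $c\in L^1(m)$ and $a\ge0$. Then $J_a^c$ is lower semicontinuous on $\A$ for the weak topology of $L^1(m)$ and has a unique minimizer $\rho_a^c$. As $T\uparrow\infty$, we have $W_a(c\wedge T)\uparrow W_a(c)$ and $\rho_a^{c\wedge T}\to\rho_a^c$ weakly in $L^1(m)$.
\end{prop}

\begin{pf}{Proposition \ref{prop:exist}}
The function $f_a(z,\cdot)$ is continuous and strictly convex, and $f_a(z,r)\ge r\log r\ge-1$. Fatou's lemma and convexity give weak lower semicontinuity. Subsets of $\A$ on which $\int\rho\log\rho\,dm$ is bounded are uniformly integrable, hence relatively weakly compact. Existence follows, and strict convexity gives uniqueness.

The densities $\rho_a^{c\wedge T}$ have entropy at most $\|c\|_1$. If $\rho$ is a weak limit of them along a sequence $T\to\infty$, then for every $S>0$,
\[
J_a^{c\wedge S}(\rho)\le\lim_{T\to\infty}W_a(c\wedge T)\le W_a(c).
\]
Letting $S\to\infty$ shows that $\rho=\rho_a^c$ and that the last inequality is an equality.
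\end{pf}

\subsection{Estimates for the optimal densities}

In this subsection $c$ is bounded and $0<a\le1$. We write
\begin{equation}\label{notation}
\rho=\rho_a^c,\quad\pi=\rho m,\quad s=s_a(\rho),\quad
b=\begin{cases}c/q&(\theta=0),\\ c\rho^a&(\theta=1),\end{cases}
\quad H=s+b .
\end{equation}
These definitions are chosen so that $\partial_rf_a(c,\rho)=qH+1$. Part (ii) below is an analogue of the familiar bound of Schr\"odinger potentials by averages of the cost; see \cite{Nutz}.

\begin{prop}\label{prop:exchange}
The following statements hold.
\begin{enumerate}
\item[(i)] $\int H(\sigma-\rho)\,dm\ge0$ for every $\sigma\in\A\cap L^q(m)$.
\item[(ii)] For $\pi$-a.e.\ $(x,y)$,
\[
H(x,y)\le H(x,y)+\int H\,d\pi\le\bar b_1(x)+\bar b_2(y).
\]
In particular, $\rho\le e^{2\|c\|_\infty}$ $m$-a.e.
\item[(iii)] $\int\rho H|H|\,dm\le2\int H_+^2\,dm$.
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{prop:exchange}}
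Since $J_a^c(\rho)<\infty$, we have $\rho\in L^q(m)$, and so $H\in L^1(m)\cap L^1(\pi)$. Along the segment from $\rho$ to $\sigma$, the derivative of the integrand of $J_a^c$ is bounded by a multiple of $1+(\rho+\sigma)^q$. Differentiating at the minimizer gives (i), because $\int(\sigma-\rho)\,dm=0$.

Let $(x,y)$ and $(x',y')$ be independent with law $\pi$. Then $(x,y')$ and $(x',y)$ each have law $m$. We claim that, almost surely,
\begin{equation}\label{swap}
H(x,y)+H(x',y')\le H(x,y')+H(x',y).
\end{equation}
Let $\Delta$ be the right side minus the left side. Exchange $y$ and $y'$ on the event $\{\Delta<0\}$, and let $\tilde\pi$ be the average of the laws of the two resulting points. Then $\tilde\pi$ is a coupling and $\tilde\pi\le\pi+m$. Its density $\sigma$ therefore lies in $\A\cap L^q(m)$. By (i),
\[
0\le2\int H(\sigma-\rho)\,dm=\mathbb E\big[\Delta\mathbf 1_{\{\Delta<0\}}\big],
\]
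which proves \eqref{swap}.

Integrating \eqref{swap} in $(x',y')$ gives $H+\int H\,d\pi\le\bar H_1+\bar H_2$ $\pi$-a.e. By \eqref{s1} and the marginal constraints, $\bar s_i\le0$ and $\int s\,d\pi\ge0$. Hence $\bar H_i\le\bar b_i$ and $\int H\,d\pi\ge0$, which proves the inequalities in (ii). Jensen's inequality gives $\bar b_i\le\|c\|_\infty$, so $\log\rho\le s\le H\le2\|c\|_\infty$ a.e.\ on $\{\rho>0\}$. In particular, $H$ is essentially bounded.

For real $u,v$,
\[
(u+v)_+^2\ge u|u|+v|v|+2uv .
\]
This is an equality if $u,v\ge0$. If $u,v\le0$, the right side is $-(u-v)^2$. If $u\ge0>v$, convexity gives $(u+v)_+^2\ge u^2+2uv$, and the remaining case is symmetric. Combining this inequality with \eqref{swap}, we find
\begin{align*}
2\int H|H|\,d\pi+2\Big(\int H\,d\pi\Big)^2
&\le\mathbb E\big(H(x,y)+H(x',y')\big)_+^2\\
&\le\mathbb E\big(H(x,y')+H(x',y)\big)_+^2\le4\int H_+^2\,dm .
\end{align*}
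This proves (iii).
\end{pf}

\begin{prop}\label{prop:moment}
With the notation \eqref{notation},
\[
\int_{\{\rho\ge1\}}\Big(\frac{s^2}2+sb\Big)d\pi+\int_{\{\rho<1\}}s^2\,d\pi\le
\begin{cases}q^{-2}\|c\|_2^2&(\theta=0),\\ \|c\|_2^2&(\theta=1).\end{cases}
\]
\end{prop}

\begin{pf}{Proposition \ref{prop:moment}}
Set
\[
\Xi=\rho H|H|-2H_+^2+4(\rho-1)H .
\]
By Proposition~\ref{prop:exchange}(iii), and by (i) with $\sigma=1$, we have $\int\Xi\,dm\le0$. We bound $\Xi$ from below using $s\le\rho-1\le\rho s$ and the identity $4sH-2H^2=2s^2-2b^2$.

Where $H\ge0$, we have $(\rho-1)H\ge sH$, so
\[
\Xi\ge\rho H^2+2s^2-2b^2 .
\]
Where $H<0$, we have $\rho<1$ and $(\rho-1)H\ge\rho sH$, so
\[
\Xi\ge\rho(4sH-H^2)\ge2\rho(s^2-b^2).
\]
Consequently,
\[
\Xi\ge\rho(s^2+2sb)+(\rho-2)b^2\ \text{ on }\{\rho\ge1\},\qquad
\Xi\ge2\rho s^2-2b^2\ \text{ on }\{\rho<1\}.
\]
After integration, the left side in the proposition is at most
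\[
\int_{\{\rho<1\}}b^2\,dm+\int_{\{\rho\ge1\}}\Big(1-\frac\rho2\Big)b^2\,dm .
\]
For $\theta=0$, this is at most $q^{-2}\|c\|_2^2$. For $\theta=1$, it is at most $\|c\|_2^2$, because $\rho^{2a}\le1$ for $\rho<1$ and $(1-\rho/2)\rho^{2a}\le(1-\rho/2)_+\rho^2\le16/27$ for $\rho\ge1$.
\end{pf}

\section{$\Gamma$-convergence for integrable costs}\label{sec:gamma}

As in \cite{SY}, we build a recovery sequence by truncating the density and restoring its marginals. We restore them by an additive correction, which stays uniformly bounded and so suits unbounded costs.

\begin{pf}{Theorem \ref{thm:gamma}}
Let $a_k=q_k-1$. For the liminf inequality, it suffices to consider $\rho_k\in\A$ such that $\rho_km\to\pi$ narrowly and $J_{a_k}^c(\rho_k)$ has a finite limit. The entropies of the $\rho_k$ are bounded. Hence a subsequence converges weakly in $L^1(m)$ to some $\rho\in\A$, and $\pi=\rho m$. By Proposition~\ref{prop:exist} and \eqref{flower},
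\[
J_0^c(\rho)\le\lim_{k\to\infty}\big(J_{a_k}^c(\rho_k)+a_k\|c\|_1\big)=\lim_{k\to\infty}J_{a_k}^c(\rho_k).
\]

For the limsup inequality, it suffices to consider $\rho\in\A$ with $J_0^c(\rho)<\infty$. Put
\[
\alpha_n(x)=\int(\rho-n)_+\,d\mu_2,\quad\beta_n(y)=\int(\rho-n)_+\,d\mu_1,\quad\delta_n=\int(\rho-n)_+\,dm,
\]
and
\[
\sigma_n=\frac{\rho\wedge n+\alpha_n+\beta_n}{1+\delta_n}.
\]
Integrating in either variable shows that $\sigma_n\in\A$. The quantities $\alpha_n,\beta_n,\delta_n$ lie in $[0,1]$ and tend to $0$ a.e. Thus $\sigma_n\le\rho\wedge n+2$ and $\sigma_n\to\rho$ a.e. Moreover,
\[
|f_0(c,\sigma_n)|\le c(\rho+2)+(\rho+2)\log(\rho+2)\in L^1(m).
\]
By dominated convergence, $\sigma_n\to\rho$ in $L^1(m)$ and $J_0^c(\sigma_n)\to J_0^c(\rho)$. Since $\sigma_n$ is bounded, we also have $J_{a_k}^c(\sigma_n)\to J_0^c(\sigma_n)$ for each $n$. A diagonal sequence is a recovery sequence. Taking $\rho=\rho_0^c$ gives $\limsup_kW_{a_k}(c)\le W_0(c)$. Together with \eqref{flower}, this yields $W_{a_k}(c)\to W_0(c)$.

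For the minimizers, we prove a slightly stronger statement, needed in the next section:
\begin{equation}\label{joint}
\big\|\rho_{a_k}^{c\wedge T_k}-\rho_0^c\big\|_1\to0\qquad\text{whenever }T_k\in(0,\infty]\text{ and }T_k\to\infty .
\end{equation}
Write $c_k=c\wedge T_k$, $\rho_k=\rho_{a_k}^{c_k}$, $\rho=\rho_0^c$ and $\hat\rho_k=(\rho_k+\rho)/2$. Pinsker's inequality and \eqref{flower} give
\begin{align*}
\tfrac14\|\rho_k-\rho\|_1^2&\le\KL(\rho_km,\hat\rho_km)+\KL(\rho m,\hat\rho_km)\\
&=J_0^{c_k}(\rho_k)+J_0^{c_k}(\rho)-2J_0^{c_k}(\hat\rho_k)\\
&\le W_{a_k}(c)+a_k\|c\|_1+W_0(c)-2W_0(c_k).
\end{align*}
The last line tends to $0$ by the convergence of the values and Proposition~\ref{prop:exist}.
\end{pf}

\section{Error estimates}\label{sec:error}

\subsection{Error estimates for the values: square-integrable costs}

The function
\[
g_a(z,r)=\partial_af_a(z,r)=r\,\partial_as_a(r)+\theta zr^{1+a}\log r
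\]
is jointly continuous in $(a,z,r)\in[0,1]\times[0,\infty)^2$, and $g_0(z,r)=\frac12r\log^2r+\theta zr\log r$. We set $I_a(c)=\int g_a(c,\rho_a^c)\,dm$.

\begin{pf}{Theorem \ref{thm:main}}
We prove \eqref{main1}--\eqref{limits} here. The optimality of the constants is proved in Section~\ref{sec:constants}. The lower bounds in \eqref{main1} and \eqref{main2} follow from \eqref{flower}. For $a\ge1$, the upper bounds follow from \eqref{crude}, since $a\ge a/(1+a)\ge1/2$. Let therefore $0<a\le1$.

\emph{Step 1: the upper bounds.} Suppose first that $c$ is bounded. By Proposition~\ref{prop:exchange}(ii), for $\tau\in(0,1]$ the value $W_\tau(c)$ is the minimum of $J_\tau^c$ over the fixed set $\{\rho\in\A:\rho\le e^{2\|c\|_\infty}\}$. For $\rho$ in this set, the functions $\tau\mapsto J_\tau^c(\rho)$ are $C^1$ with uniformly bounded derivatives. Hence $\tau\mapsto W_\tau(c)$ is Lipschitz on $(0,1]$. It is continuous at $0$ by Theorem~\ref{thm:gamma}.

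Let $\tau\in(0,1)$ be a point of differentiability. The nonnegative function $t\mapsto J_t^c(\rho_\tau^c)-W_t(c)$ vanishes at $t=\tau$, so $\partial_\tau W_\tau(c)=I_\tau(c)$. Therefore
\begin{equation}\label{envelope}
W_a(c)-W_0(c)=\int_0^aI_\tau(c)\,d\tau .
\end{equation}
In the notation \eqref{notation}, the inequalities \eqref{s1} and \eqref{s3} give
\begin{equation}\label{gbound}
0\le g_a(c,\rho)\le\rho\Big(\frac{s^2}2+sb\Big)\ \text{ on }\{\rho\ge1\},\qquad
g_a(c,\rho)\le\rho s^2\ \text{ on }\{\rho<1\}.
\end{equation}
By Proposition~\ref{prop:moment}, $I_\tau(c)\le(1+\tau)^{-2}\|c\|_2^2$ if $\theta=0$, and $I_\tau(c)\le\|c\|_2^2$ if $\theta=1$. Inserting this in \eqref{envelope} proves the upper bounds for bounded costs. For $c\in L^2(m)$, we apply them to $c\wedge T$ and let $T\to\infty$, using Proposition~\ref{prop:exist}.

\emph{Step 2: the limits.} Let $c\in L^2(m)$. Take $a_k\in(0,1/2]$ with $a_k\to0$ and finite $T_k\to\infty$. Put $c_k=c\wedge T_k$, $\rho_k=\rho_{a_k}^{c_k}$ and $h=c^2$. Let $s,b,H$ be as in \eqref{notation} for this problem. Since $2a_k\le1$, the Cauchy--Schwarz and Jensen inequalities give
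\[
\bar b_1(x)^2\le\bar h_1(x)\int\rho_k^{2\theta a_k}\,d\mu_2\le\bar h_1(x),
\]
and likewise $\bar b_2^{\,2}\le\bar h_2$. On $\{\rho_k\ge1\}$, \eqref{gbound} and Proposition~\ref{prop:exchange}(ii) yield
\[
0\le g_{a_k}(c_k,\rho_k)\le\tfrac12\rho_kH^2\le\rho_k(\bar h_1+\bar h_2).
\]
On $\{\rho_k<1\}$, we have $|g_{a_k}(c_k,\rho_k)|\le\rho_k\log^2\rho_k+c\rho_k|\log\rho_k|\le1+c$. Hence
\[
|g_{a_k}(c_k,\rho_k)|\le1+c+\rho_k(\bar h_1+\bar h_2)\qquad m\text{-a.e.}
\]
By \eqref{joint}, every subsequence has a further subsequence along which $\rho_k\to\rho_0^c$ a.e. Along it the majorants converge a.e. Because the marginals are fixed, the majorants and their limit all have the same integral $1+\|c\|_1+2\|c\|_2^2$. The generalized dominated convergence theorem shows that $I_0(c)$ is finite and that $I_{a_k}(c\wedge T_k)\to I_0(c)$.

The sequences were arbitrary. So for each $\eta>0$ there are $\tau_0,T_0>0$ such that $|I_\tau(c\wedge T)-I_0(c)|\le\eta$ for $0<\tau\le\tau_0$ and $T\ge T_0$. Applying \eqref{envelope} to $c\wedge T$ and letting $T\to\infty$, we obtain
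\[
\Big|\frac{W_a(c)-W_0(c)}a-I_0(c)\Big|\le\eta\qquad(0<a\le\tau_0).
\]
This proves \eqref{limits}.
\end{pf}

\subsection{Error estimates for the values: integrable costs}

\begin{pf}{Theorem \ref{thm:L1}}
The required lower bound on $W_a(c)-W_0(c)$ follows from \eqref{flower}. For $a\ge1/2$, the upper bound follows from \eqref{crude}. Let $0<a<1/2$. We claim that
\begin{equation}\label{dyadic}
W_a(c\wedge2T)-W_a(c\wedge T)\le65\,T\,m(c>T/4)\qquad(T>0).
\end{equation}
Let $\rho=\rho_a^{c\wedge T}$ and $E=\{c>T,\ \rho>1\}$. Using $\rho$ as a competitor, we see that the left side of \eqref{dyadic} is at most
\begin{equation}\label{competitor}
T\,m(c>T)+T\int_E\rho^{1+\theta a}\,dm .
\end{equation}
The function $B=(c\wedge T)\rho^{\theta a}$ is a positive constant multiple of the function $b$ of this problem. By Jensen's inequality, $\bar B_i\le T$. On $E$ we have $s_a(\rho)>0$, so Proposition~\ref{prop:exchange}(ii) gives
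\[
T\le T\rho^{\theta a}<\bar B_1+\bar B_2\le2T\qquad\text{a.e.\ on }E .
\]
Thus, a.e.\ on $E$, we have $\rho^{\theta a}\le2$, and $\bar B_i>T/2$ for at least one $i$. Since $2a\le1$, the Cauchy--Schwarz and Jensen inequalities give
\[
\bar B_1(x)\le T/4+T\,\mu_2\big(c(x,\cdot)>T/4\big)^{1/2}.
\]
So $\bar B_1(x)>T/2$ forces $\mu_2(c(x,\cdot)>T/4)>1/16$. By Markov's inequality, $\mu_1(\bar B_1>T/2)\le16\,m(c>T/4)$. The same bound holds for $\bar B_2$. As $\rho m$ is a coupling, the integral in \eqref{competitor} is at most $64\,m(c>T/4)$. This proves \eqref{dyadic}.

We sum \eqref{dyadic} over $T_j=2^{j+2}/a$, $j\ge0$. Since $\sum_jT_j\mathbf 1_{\{c>T_j/4\}}\le8c\,\mathbf 1_{\{c>1/a\}}$, Proposition~\ref{prop:exist} gives
\[
W_a(c)-W_a(c\wedge T_0)\le520\int_{\{c>1/a\}}c\,dm\le520\int\min\{c,ac^2\}\,dm .
\]
By Theorem~\ref{thm:main} and the inequality $W_0(c\wedge T_0)\le W_0(c)$,
\[
W_a(c\wedge T_0)-W_0(c)\le a\|c\wedge T_0\|_2^2\le4\int\min\{c,ac^2\}\,dm .
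\]
Adding the two estimates completes the proof.
\end{pf}

\subsection{Error estimate for the optimal couplings}

We use Csisz\'ar's inequality \cite[Theorem 2.2]{Csiszar}. Let $R$ be a probability measure, and suppose that $P^*$ minimizes $\KL(\cdot,R)$, with a finite value, over a convex set of probability measures. Then every $P$ in that set satisfies $\KL(P,R)\ge\KL(P,P^*)+\KL(P^*,R)$.

\begin{pf}{Theorem \ref{thm:plan}}
Here $\theta=0$. The KL divergence is jointly lower semicontinuous under narrow convergence, and $\omega_a$ is nondecreasing. By Proposition~\ref{prop:exist}, we may therefore assume that $c$ is bounded. Put $\rho=\rho_a^c$, $\sigma=\rho_0^c$, $s=s_a(\rho)$ and $t=qs$. By Theorem~\ref{thm:gamma} and Proposition~\ref{prop:exchange}(ii), $\sigma$ is bounded. Proposition~\ref{prop:exchange}(i) then gives $\int c(\rho-\sigma)\,dm\le\int t(\sigma-\rho)\,dm$. Csisz\'ar's inequality, with $R$ proportional to $e^{-c}m$, yields
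\begin{equation}\label{Q}
\KL(\rho m,\sigma m)\le J_0^c(\rho)-J_0^c(\sigma)\le\int Q\,dm,
\end{equation}
where
\[
Q=t(\sigma-\rho)+\rho\log\rho-\sigma\log\sigma+\sigma-\rho .
\]
Since $t\sigma-\sigma\log\sigma+\sigma\le e^t$, we have
\begin{equation}\label{young}
Q\le e^t-\rho+\rho\log\rho-\rho t .
\end{equation}

\emph{Step 1: the set $\{\rho\ge1\}$.} Let $\Lambda=\bar c_1+\bar c_2$ and $d=t-\log\rho$. By Proposition~\ref{prop:exchange}(ii), $0\le s\le t\le\Lambda$ a.e.\ on this set. By \eqref{s2},
\[
0\le d\le\min\{as+as^2/2,\ t\}\le\kappa_a(\Lambda).
\]
If $d\le1$, then \eqref{young} gives $Q\le\rho(e^d-1-d)\le\rho d^2$. If $d>1$, we use instead
\[
Q=(\sigma-\rho)d-\big(\sigma\log(\sigma/\rho)-\sigma+\rho\big)\le\sigma d .
\]
In both cases, $Q\le(\rho+\sigma)\omega_a(\Lambda)$.

The ratio $\omega_a(z)/z$ is nondecreasing, and $\omega_a(z)/z^4$ is nonincreasing. Hence $\omega_a(2z)\le16\,\omega_a(z)$, and $\Omega(z)=\int_0^z\omega_a(u)u^{-1}du$ is convex with $\omega_a/4\le\Omega\le\omega_a$. For any coupling $\gamma$, Jensen's inequality now gives
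\[
\int\omega_a(\Lambda)\,d\gamma\le64\int\Omega\Big(\frac{\bar c_1+\bar c_2}2\Big)d\gamma\le64\int\Omega(c)\,dm\le64\int\omega_a(c)\,dm .
\]
Taking $\gamma=\rho m$ and $\gamma=\sigma m$, we conclude that
\begin{equation}\label{Qplus}
\int_{\{\rho\ge1\}}Q\,dm\le128\int\omega_a(c)\,dm .
\end{equation}

\emph{Step 2: the set $\{\rho<1\}$.} Put $u=-s\in(0,1/a]$, so that $\rho=(1-au)^{1/a}$ and $e^t=e^{-(1+a)u}$. Using Bernoulli's inequality, we have
\[
1\ge e^u\rho\ge(1-a^2u^2)^{1/a}\ge1-au^2,\qquad1\ge e^ue^t\ge1-au .
\]
Thus $|\rho-e^t|\le a\max\{u,u^2\}e^{-u}$. By \eqref{young}, the inequality $\log v\le v-1$, and $e^{au}\le e$,
\[
Q\le e^{-t}(\rho-e^t)^2\le e\,a^2\max\{u^2,u^4\}e^{-u}\le5e\,a^2(u\wedge1)^2\le55\,a^2(1-\rho)^2 .
\]
The last step uses $1-\rho\ge1-e^{-u}\ge(u\wedge1)/2$.

Let $\xi=(1-\rho)_+\in[0,1]$. By \eqref{s1}, $\xi^2\le t(\rho-1)$ everywhere. Proposition~\ref{prop:exchange}(i), applied to the constant density, gives
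\[
\int\xi^2\,dm\le\int c(1-\rho)\,dm\le\int c\,\xi\,dm\le\frac12\int\xi^2\,dm+\int\min\{c,c^2\}\,dm .
\]
Since $\kappa_a(z)\ge az$, we have $a^2\min\{z,z^2\}\le\omega_a(z)$. It follows that
\begin{equation}\label{Qminus}
\int_{\{\rho<1\}}Q\,dm\le110\int\omega_a(c)\,dm .
\end{equation}

The first assertion follows from \eqref{Q}, \eqref{Qplus} and \eqref{Qminus}. The second follows from the first by Pinsker's inequality, since $\omega_a(z)\le a^2(z+z^2)^2$ and $2\cdot238<22^2$.
\end{pf}

\section{Sharpness of the error estimates}\label{sec:sharp}

\subsection{Sharpness of the constants}\label{sec:constants}

\begin{pf}{Theorem \ref{thm:main} (conclusion)}
It suffices to find finite examples in which both limits in \eqref{limits}, divided by $\|c\|_2^2$, approach $1$, and others in which the second of these ratios approaches $-1/2$.

Let $X_1=X_2=\{1,2\}$, $\mu_1=\mu_2=(\delta,1-\delta)$ and $c=L\mathbf 1_{\{x\ne y\}}$. Fix $\eta\in(0,1)$. For small $\delta$, consider the coupling
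\[
\pi_{11}=(1-\eta)\delta,\qquad\pi_{12}=\pi_{21}=\eta\delta,\qquad\pi_{22}=1-(1+\eta)\delta .
\]
Choose $L>0$ so that $e^{2L}=\pi_{11}\pi_{22}/\pi_{12}^2$. This is the first-order condition for \eqref{KLOT}, so $\pi$ is the KL-optimal coupling. As $\delta\downarrow0$, we have $2L=\log(1/\delta)+O(1)$ and $\|c\|_2^2=2\delta(1-\delta)L^2$. Hence
\begin{gather*}
\frac12\int\ell^2\,d\pi\ge\frac{(1-\eta)\delta}2\log^2\frac{1-\eta}\delta=(1-\eta+o(1))\|c\|_2^2,\\
\int c\,\ell\,d\pi=2\eta\delta L\log\frac\eta{1-\delta}=o(\|c\|_2^2).
\end{gather*}
Since $\eta$ is arbitrary, both upper bounds are optimal.

For the lower bound in \eqref{main2}, take uniform marginals on $n$ points and $c=\tau\mathbf 1_{\{x=y\}}$. The normalization of $e^{-c}m$ is a coupling, so it is the KL-optimal coupling $\pi$. As $\tau\downarrow0$ with $n$ fixed, $\ell=-c+\int c\,dm+O(\tau^2)$. Therefore
\[
\int\Big(\frac{\ell^2}2+c\,\ell\Big)d\pi=-\frac12\Big(1-\frac1n\Big)\|c\|_2^2+O(\tau^3),\qquad\|c\|_2^2=\frac{\tau^2}n .
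\]
We let $\tau\downarrow0$ and then $n\to\infty$.
\end{pf}

\begin{rem}\label{rem:bounded}
Let $\theta=0$, $0\le c\le L$ and $0<a\le1$. Proposition~\ref{prop:exchange}(ii) gives $s+\int s\,d\pi\le2L$ $\pi$-a.e. Both $\int s_-\,d\pi$ and $\int s_-^2\,d\pi$ are at most $1$, because $s_-\le(\log\rho)_-$. With $P=\int s_+\,d\pi$, it follows that $\int s_+^2\,d\pi\le(2L+1-P)P\le(L+\frac12)^2$. By \eqref{s3} and \eqref{envelope}, the first estimate in \eqref{SYbound} holds with $\frac12(L+\frac12)^2+1$ in place of $H_\ep$.

Conversely, take uniform marginals on $\lceil e^L/L\rceil$ points and $c=L\mathbf 1_{\{x\ne y\}}$. The KL-optimal coupling is proportional to $e^{-c}m$. It gives the diagonal mass at least $L/(L+1)$, and $\ell\ge L-\log(L+1)$ there. By \eqref{limits}, every admissible constant is at least $(\frac12-o(1))L^2$ as $L\to\infty$.
\end{rem}

\subsection{Sharpness of the rates and of the moment conditions}

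All the examples come from one construction. Let $\mathbb T=\mathbb R/\mathbb Z$ carry Lebesgue measure, and let $p:[0,\infty)\to(0,1/2]$ be a Borel function. Take $X_1=\mathbb T\times[0,\infty)$ with $\mu_1=\mathrm{Leb}\otimes\lambda$, take $X_2=\mathbb T$ with $\mu_2=\mathrm{Leb}$, and set
\[
c((x,z),y)=\begin{cases}0&\text{if }y-x\in[0,p(z))\pmod 1,\\ z&\text{otherwise.}\end{cases}
\]
These data are $\lambda$-dominated. Writing $p=p(z)$, let $v_a(z)\ge0$ and $w_a(z)$ be the minimum and the unique minimizer of
\[
w\longmapsto p\,f_a\Big(0,\frac wp\Big)+(1-p)f_a\Big(z,\frac{1-w}{1-p}\Big),\qquad w\in[0,1].
\]
Both depend continuously on $(z,p)$, and so are Borel functions of $z$.

Suppose that only the first marginal is imposed. By Jensen's inequality in $y$, the density equal to $w_a/p$ on the arc $\{y-x\in[0,p)\}$ and to $(1-w_a)/(1-p)$ elsewhere is then optimal. This density depends only on $z$ and $y-x$, so its second marginal is also correct. Hence
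\begin{equation}\label{fibre1}
W_a(c)=\int v_a\,d\lambda .
\end{equation}
If $\lambda$ has finite mean, we also obtain
\begin{equation}\label{fibre2}
\KL(\rho_a^cm,\rho_0^cm)=\int\mathrm{kl}(w_a,w_0)\,d\lambda,
\end{equation}
where $\mathrm{kl}(w,w')$ is the KL divergence between $(w,1-w)$ and $(w',1-w')$. For $\theta=0$, a point $w\in(0,1)$ equals $w_a$ if and only if
\begin{equation}\label{foc}
G(a,w):=(1+a)\Big[s_a\Big(\frac wp\Big)-s_a\Big(\frac{1-w}{1-p}\Big)\Big]=z .
\end{equation}

\begin{pf}{Theorem \ref{thm:sharp}}
(i) Let $\theta=0$. As $p$ increases from $0$ to $1/2$, the quantity $G(a,1/2)$ decreases continuously and strictly from $+\infty$ to $0$. We define $p(z)$ by $G(a,1/2)=z$, so that $w_a=1/2$. Put
\[
r_1=\frac1{2p},\qquad r_2=\frac1{2(1-p)},\qquad u=\log\frac{r_1}{r_2},\qquad\delta=z-u .
\]
Since $s_a(r_1)-s_a(r_2)=z/q\ge z/2$, one of the numbers $|s_a(r_i)|$ is at least $z/4$. Using $w=1/2$ as a competitor for $v_0$, and then \eqref{s2}, we get
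\[
v_a-v_0\ge\frac12\sum_{i=1}^2\big(s_a(r_i)-\log r_i\big)\ge\frac1{128}\min\{az^2,z\}.
\]
By \eqref{fibre1}, this proves the first inequality.

By \eqref{foc} with $a=0$, we have $w_0/(1-w_0)=e^\delta$. Hence $\mathrm{kl}(w_a,w_0)=\log\cosh(\delta/2)$. To bound $\delta$ from below, we write the equation for $p$ as
\[
z=q\,r_2^a\,\frac{e^{au}-1}a .
\]
First, $r_2=(1+e^{-u})/2\ge e^{-u/2}$, so $z\ge(2q/a)\sinh(au/2)\ge qu$. This gives $2\delta\ge az$. Second, $qr_2^a\ge(1+a)2^{-a}\ge1$, so $u\le a^{-1}\log(1+az)$. By \eqref{s2} with $s=z$, this gives $4\delta\ge\min\{az^2,z\}$. Adding the two bounds yields $6\delta\ge\kappa_a(z)$. For $\delta\ge0$, the function $\log\cosh(\delta/2)$ is at least a universal positive multiple of $\min\{\delta,\delta^2\}$. The second inequality now follows from \eqref{fibre2}.

(ii) Take $p(z)=1/(1+e^z)$, so that $w_0=1/2$. With $r_1,r_2$ defined from $p$ as above, the numbers $\ell_i=\log r_i$ satisfy
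\[
\ell_1-\ell_2=z,\qquad\ell_1+\ell_2=2\log\cosh(z/2),\qquad\ell_2\ge-\log2 .
\]
Applying \eqref{limits} to the data built from the Dirac mass at $z$, we find, for either value of $\theta$,
\[
\lim_{a\downarrow0}\frac{v_a(z)-v_0(z)}a=\frac{\ell_1^2+\ell_2^2}4+\frac{\theta z\ell_2}2\ge\frac{z^2}8-z .
\]
By \eqref{flower}, the quotient is at least $-z$, which is $\lambda$-integrable. Fatou's lemma and \eqref{fibre1} prove the claim about the values.

For the couplings, let $\theta=0$. The function $G$ is smooth near $(0,1/2)$, and at this point
\[
\partial_wG=4,\qquad\partial_aG=z\Big(1+\frac{\ell_1+\ell_2}2\Big)\ge\frac{z^2}2 .
\]
By the implicit function theorem, $\lim_{a\downarrow0}|w_a-w_0|/a\ge z^2/8$. Since $\mathrm{kl}(w_a,w_0)\ge2(w_a-w_0)^2$, Fatou's lemma and \eqref{fibre2} give
\[
\liminf_{a\downarrow0}a^{-2}\,\KL(\rho_a^cm,\rho_0^cm)\ge\frac1{32}\int z^4\,d\lambda .
\]

(iii) Let $\theta=0$ and $p(z)=\exp(-\log^2(e+z))$. The competitor $w=1$ gives $v_0(z)\le\log^2(e+z)$, so $W_0(c)<\infty$. Fix $a>0$. The cost term and the entropy term are both nonnegative. If $w\le1/2$, the cost term is at least $z/2$. If $w>1/2$, the entropy term is at least $(2^{-q}p(z)^{-a}-1)/a$, which exceeds $z/2$ for large $z$. Thus $v_a(z)\ge z/2$ for all large $z$, and $W_a(c)=\infty$ by \eqref{fibre1}.
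\end{pf}

\end{document}
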